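# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONVERGENCE WITHOUT VISCOSITY FOR SYSTEMS OF EQUILIBRIUM PROBLEMS UNDER ALL LINEAR AVERAGED COUPLINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many monotone equilibrium problems on a separable Hilbert space $E$ satisfy the usual conditions and have the common solution $0$. Let the product of their resolvents, with fixed parameters, act pointwise on $L^2(\mu;E)$ and as the identity on an auxiliary Hilbert space. We characterize the systems for which the explicit iterative method without a viscosity term converges in norm on all such spaces, for every linear averaged mapping that couples the components. The criterion is an average of the Brézis–Browder inequality over doubly exponential scales, and it is strictly weaker than that inequality. Under a doubling condition it reduces to the divergence of one series.

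**Key Words and Phrases:** Equilibrium problem, fixed point, resolvent, averaged mapping, strong convergence, viscosity method.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 47J26.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $E$. The equilibrium problem [4] for a bifunction $G:C\times C\to\mathbb R$ asks for a point of the set

$$\mathrm{EP}(G)=\{x\in C:\ G(x,y)\ge0\ \ \forall y\in C\}.\tag{1.1}$$

All bifunctions below satisfy the usual conditions:

- $(A_1)$ $G$ vanishes on the diagonal;
- $(A_2)$ $G(x,y)+G(y,x)\le0$ for $x,y\in C$;
- $(A_3)$ $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$ for $x,y,z\in C$;
- $(A_4)$ every function $G(x,\cdot)$ is convex and lower semicontinuous.

Let $G_1,\dots,G_N$ have resolvents $S^j_r$, and suppose that some common solution is fixed by a nonexpansive mapping $W$. Building on [16, 9], Chen, Fan and Xu [8] proved strong convergence of the explicit method

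$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}}x_n.\tag{1.2}$$

Here $f$ is a contraction, the parameters have bounded variation, $r_{j,n}\to r_j>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Suppose that $W$ is *averaged*, that is, $W=(1-\theta)I+\theta W'$ with $W'$ nonexpansive and $0<\theta<1$. Then the simpler iteration

$$x_{n+1}=WSx_n,\qquad S=S^1_{r_1}\cdots S^N_{r_N},\tag{1.3}$$

already converges weakly to a common solution. For which equilibrium problems is the viscosity term $\alpha_nf(x_n)$ needed to obtain convergence in norm?

Failure of norm convergence is known from the examples of Genel and Lindenstrauss [11], Güler [12] and Hundal [13]; see [3] for recent ones. Positive results rest on compactness, regularity or order structure (see [5]), or on symmetry. The latter include the theorems on even functions [7] and odd mappings [1, 2]; see also [18]. Brézis and Browder [6] replaced oddness by a condition which, when $S0=0$, can be written as

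$$e(x,y)\le K\big(D(x)+D(y)\big),\tag{1.4}$$

where

$$e(x,y)=\|x-y\|^2-\|Sx-Sy\|^2,\qquad D(x)=e(x,0).\tag{1.5}$$

To separate the effect of the bifunctions from that of the space and of $W$, we fix the former and vary the latter, as in absolute stability theory [19]. Let $E$ be separable, and translate a common solution to $0$. An *amplification* of $S$ is the mapping

$$\mathbf S(u,v)=(S\circ u,\,v)\quad\text{on}\quad H=L^2(\mu;E)\oplus H_0,\tag{1.6}$$

where $\mu$ is a $\sigma$-finite measure and $H_0$ is a Hilbert space. Thus the equilibrium conditions are imposed at every point of a domain, and $v$ collects any unconstrained unknowns. A mapping $W:H\to H$ couples all the components.

The aim of this paper is to characterize the systems for which $x_{n+1}=W\mathbf Sx_n$ converges in norm for every amplification and every linear averaged $W$ (Theorem 3.8). Nothing beyond $(A_1)$–$(A_4)$ and consistency is assumed of the bifunctions, and we know of no earlier characterization in this generality. The theorem concerns all couplings at once, and does not identify which individual couplings fail.

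The criterion is simplest when $D(2x)\le \mathrm{const}\cdot D(x)$. Let $K_k\ge1$ be the best constant for which (1.4) holds up to the error $2^{-2^k}(\|x\|^2+\|y\|^2)$. Then the criterion is

$$\sum_k 1/K_k=\infty$$

(Corollary 3.9). For example, consider a scalar law of linear growth which near $0$ equals $x^3$ for $x>0$ and $x^3(\log\log(1/|x|))^\gamma$ for $x<0$, with $\gamma\ge0$. It violates (1.4) for every $\gamma>0$, yet it satisfies the criterion exactly when $\gamma\le4$.

The sufficiency proof refines the classical comparison of an orbit with its shifts [1, 6]. For necessity we construct $W$ as an infinite network that stretches a pulse indefinitely while losing little energy. The construction borrows the language of passive systems [17], the Rudin–Shapiro polynomials [15], and the idea of a rectifier from circuit theory.

## 2. Preliminaries

We use two known results.

**Lemma 2.1.** *(Blum and Oettli [4]; Combettes and Hirstoaga [10].) Let $G$ satisfy $(A_1)$–$(A_4)$ and let $r>0$. For each $x\in E$ there is a unique $z=:S_rx\in C$ such that*

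$$G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\quad\forall y\in C.$$

*The mapping $S_r$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(G)$.*

**Lemma 2.2.** *(Opial [14].) Let $T$ be a nonexpansive self-mapping of a Hilbert space with a fixed point. If $T^{n+1}x-T^nx\to0$, then $\{T^nx\}$ converges weakly to a fixed point.*

From now on $E$ is separable, $0\in F:=\bigcap_j\mathrm{EP}(G_j)$, $S$ is given by (1.3), and $A=I-S$. We use the same letters $A,e,D$ for amplifications of $S$.

**Lemma 2.3.** *The mapping $S$ and its amplifications satisfy:*

(a) $\|Ax\|^2\le ND(x)$;

(b) $e(x,y)=D(x)+D(y)-2\langle Ax,y\rangle-2\langle Sx,Ay\rangle$;

(c) $D(\tau x)\le(N+1)D(x)$ *for* $0\le\tau\le1$;

(d) $e(x,y)\le(1+Nt)(D(x)+D(y))+(\|x\|^2+\|y\|^2)/t$ *for* $t>0$.

*Moreover, $F=\{x\in E:D(x)=0\}$.*

*Proof.* We have $\|z-S^j_{r_j}z\|^2\le\|z\|^2-\|S^j_{r_j}z\|^2$. Adding these inequalities along the product gives the last assertion and, by the Cauchy–Schwarz inequality, (a). Integration extends (a) to amplifications. Expansion gives (b), and (d) follows from (a) and (b). Since $A$ is monotone and $2\langle Ax,x\rangle=D(x)+\|Ax\|^2$,

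$$D(\tau x)\le2\langle A(\tau x),\tau x\rangle\le2\langle Ax,x\rangle\le(N+1)D(x).\qquad\square$$

An amplification is *finite* if $\mu$ is carried by a finite set and $\dim H_0<\infty$. Up to isometry, finite amplifications are closed under finite direct sums. They are also closed under *rescaling* $\mathbf S\mapsto\lambda\mathbf S(\cdot/\lambda)$, $\lambda>0$, which amounts to multiplying $\mu$ by $\lambda^2$. If the points are multiplied by $\lambda$ as well, then $e$ and $D$ are multiplied by $\lambda^2$.

## 3. A Criterion for Strong Convergence

Put $t_k=2^{2^k}$ for $k\ge0$, so that $t_{k+1}=t_k^2$, and define

$$e_k(x,y)=\max\Big\{0,\ e(x,y)-\frac{\|x\|^2+\|y\|^2}{t_k}\Big\}.$$

Note that $e_k\le e_{k+1}$. The criterion is the following condition.

**(B)** *There is $K\ge1$ such that, for every $l_0$, some finitely supported probability vector $(\nu_l)$, vanishing for $l<l_0$, satisfies*

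$$\sum_{l\ge k}\nu_l\,e_k(x,y_l)\le K\Big(D(x)+\sum_{l\ge k}\frac{t_l}{t_k}D(y_l)\Big)\tag{3.1}$$

*for all $k\ge0$ and all $x,y_k,y_{k+1},\ldots\in E$.*

Taking point masses for $\nu$ shows that (1.4) implies (B). If we apply (3.1) with $k=l$ and all later $y$'s equal to $0$, we obtain

$$\nu_l\,e_l(x,y)\le K(D(x)+D(y)).\tag{3.2}$$

We begin with sufficiency, for which $W$ need only be odd.

**Lemma 3.1.** *Assume (B). Let $\mathbf S$ be an amplification on $H$, and let $W:H\to H$ be odd and averaged. Then every sequence $x_{n+1}=W\mathbf Sx_n$ converges in norm to a common fixed point of $W$ and $\mathbf S$.*

*Proof.* By integration, (3.1) and (3.2) hold for $\mathbf S$. In this proof implied constants depend only on $N,K,W,x_0$.

Put $d_n=\|x_n\|^2-\|x_{n+1}\|^2$. Then $D(x_n)\le d_n$ and $\sum d_n<\infty$. Averagedness and Lemma 2.3(a) give $\|x_{n+1}-x_n\|^2=O(d_n)$. The step lengths are nonincreasing, so

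$$\|x_{n+1}-x_n\|=O(n^{-1/2}),\qquad d_n=O(n^{-1/2}).\tag{3.3}$$

By Lemma 2.2, $x_n\rightharpoonup x^*=W\mathbf Sx^*$. This equation forces $D(x^*)=0$, whence $\mathbf Sx^*=Wx^*=x^*$.

Define $e_W$ as in (1.5). Since $W$ is odd,

$$e_W(x,y)\le e_W(x,y)+e_W(x,-y)=2e_W(x,0)+2e_W(y,0).$$

Hence

$$\|x_{j+h}-x_j\|^2-\|x_{j+h+1}-x_{j+1}\|^2\le e(x_j,x_{j+h})+2d_j+2d_{j+h}.$$

For $m\le h^4$, summation and (3.3) yield

$$\|x_{m+h}-x_m\|^2\le\sum_{j=m}^{h^4}e(x_j,x_{j+h})+4\sum_{j\ge m}d_j+O(h^{-2}).\tag{3.4}$$

Let $h_l=t_{l-3}$. For $j\ge17$, let $k(j)$ be the least $k$ with $t_k\ge j^2$. Then $j\le h_l^4$ if and only if $k(j)\le l$. Put

$$c_j=j^{-2}+d_j+\sum_{i=0}^4d_{j+h_{k(j)+i}}.$$

Each map $j\mapsto j+h_{k(j)+i}$ is strictly increasing, so $\sum c_j<\infty$.

Fix $j$ and a vector $\nu$ satisfying (3.1). Write $k=k(j)$ and

$$g(l)=\sup_{l'\ge l}e_k(x_j,x_{j+h_{l'}}),\qquad l\ge k.$$

If $l'\ge l+5$, then (3.3) gives $D(x_{j+h_{l'}})=O(t_l^{-2})$. Therefore (3.1) and (3.2) give, respectively,

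$$\sum_{l\ge k}\nu_l\,g(l+5)=O(c_j),\qquad g(k)\max_{l\ge k}\nu_l=O(c_j).$$

The differences $g(l)-g(l+5)$, $l\ge k$, are nonnegative and have sum at most $5g(k)$. Thus $\sum_{l\ge k}\nu_lg(l)=O(c_j)$. Since $e-e_k=O(j^{-2})$ on the orbit,

$$\sum_{l\ge k(j)}\nu_l\,e(x_j,x_{j+h_l})=O(c_j).$$

Now take $h=h_l$ in (3.4), average with respect to $\nu$, and let $l_0\to\infty$. For $m\ge17$ we get

$$\|x^*-x_m\|^2\le\liminf_{h\to\infty}\|x_{m+h}-x_m\|^2=O\Big(\sum_{j\ge m}c_j\Big).$$

The right side tends to $0$. $\square$

We turn to necessity. Until the end of the proof of Theorem 3.8, implied constants depend only on $N$.

A *$k$-configuration of weight $c$* consists of points $x,y_k,\dots,y_{l_1}$ in the space of a finite amplification such that

$$D(x)\le c,\qquad D(y_l)\le c\,t_k/t_l,\qquad\|x\|^2+\|y_l\|^2\le6Nc\,t_k^2,\tag{3.5}$$

and $y_l\ne y_{l+1}$ for at most $12Nt_k^2$ indices $l$.

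**Lemma 3.2.** *Suppose that (B) fails, and let $0<\varepsilon<1$. For all sufficiently large $l_0$ and every $l_1\ge l_0$, there are $k$-configurations $(x_k,(y_{kl}))$ of weights $c_k\ge0$, $l_0\le k\le l_1$, such that $e(x_k,y_{kl})$ is nonincreasing in $l$ and*

$$\sum_kc_k\le\varepsilon,\qquad\sum_{k\le l}e(x_k,y_{kl})\ge1-\varepsilon\quad(l_0\le l\le l_1).$$

*Proof.* For large $l_0$, every probability vector $\nu$ on $[l_0,l_1]$ violates (3.1) with $K=1/\varepsilon$. In a violation we may take $y_l=0$ for $l>l_1$. We may also take $l_0\le k\le l_1$, because raising $k$ to $l_0$ cannot decrease the left side or increase the right side.

For such data let $c$ denote the bracket in (3.1). It is positive by Lemma 2.3(d). Form the vector $w$ with $w_l=e_k(x,y_l)/c$ for $k\le l\le l_1$ and $w_l=0$ for $l_0\le l<k$. Some finite convex combination $\sum\lambda_iw^{(i)}$ of these vectors has all coordinates greater than $1/\varepsilon$. Otherwise, separation from that open orthant would give a probability vector with $\nu\cdot w\le1/\varepsilon$ for all $w$.

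In each of the chosen data, replace $y_l$ by $0$ if $e_k(x,y_l)=0$. If $e_k(x,y_l)>0$, which happens for at least one $l$, Lemma 2.3(d) with $t=2t_k$ gives $\|x\|^2+\|y_l\|^2\le6Nct_k^2$. Hence (3.5) holds.

Give the $i$th datum an atom of mass $\varepsilon\lambda_i/c^{(i)}$, and take the direct sum of the data with the same $k$. If there are none, use zero points and $c_k=0$. This gives (3.5), with $\sum c_k=\varepsilon$ and $\sum_{k\le l}e(x_k,y_{kl})\ge1$.

Next replace $y_{kl}$ by a point $y_{kl'}$, $l'\ge l$, that maximizes $e(x_k,y_{kl'})$. This preserves (3.5) and gives monotonicity. Finally, if $c_k>0$, use the last $y_{kl}$ throughout each interval on which $\lfloor e(x_k,y_{kl})/c_k\rfloor$ is constant. This lowers $e$ by at most $c_k$. Since $e\le12Nc_kt_k^2$, it gives the required bound on the number of changes. $\square$

Call a linear map $\Lambda:(s;p)\mapsto(s';q)$ *$\kappa$-passive* if

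$$\|s'\|^2+\kappa\|s'-s\|^2+\|q\|^2\le\|s\|^2+\|p\|^2.\tag{3.6}$$

Here the states $s,s'$ lie in one Hilbert space, while the input $p$ and the output $q$ lie in Euclidean spaces.

A *device* is a finite amplification $\mathbf S$ together with a $1$-passive map $\Lambda$ on the same state space. It sends an input sequence $p=(p_n)_{n\ge0}\in\ell^2$ to the output $\Phi p=(q_n)$ given by

$$s_0=0,\qquad(s_{n+1};q_n)=\Lambda(\mathbf Ss_n;p_n).$$

**Lemma 3.3.** (i) *For $\kappa>0$, every linear space of quadruples $(s,p,s',q)$ satisfying (3.6) lies in the graph of a $\kappa$-passive map.*

(ii) *For a device and any trial sequences $\hat s$, $\hat q$ and $\hat p\in\ell^2$,*

$$\|\Phi p-\hat q\|\le\|p-\hat p\|+\|\hat s_0\|+\sum_n\big\|(\hat s_{n+1};\hat q_n)-\Lambda(\mathbf S\hat s_n;\hat p_n)\big\|.$$

*In particular, $\Phi$ is a nonexpansive mapping between $\ell^2$ spaces.*

*Proof.* (i) Put $\theta=1/(1+\kappa)$ and $\tilde s=s+(s'-s)/\theta$. Then (3.6) says that $(\sqrt\theta s,p)\mapsto(\sqrt\theta\tilde s,q)$ is well defined and has norm at most one. Extend this map by continuity, and by zero on the orthogonal complement of its domain.

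(ii) Let

$$\delta_n^2=\|s_n-\hat s_n\|^2+\sum_{i<n}\|q_i-\hat q_i\|^2+\sum_{i\ge n}\|p_i-\hat p_i\|^2.$$

Since $\Lambda$ and $\mathbf S$ are nonexpansive, $\delta_{n+1}-\delta_n$ is at most the $n$th summand in the assertion. $\square$

Write $p\xrightarrow{\ \delta\ }q$ if some device has $\|\Phi p-q\|\le\delta$. Adding the inequalities (3.6) shows that devices can be connected in series, where errors add, and in parallel, where squared errors add. Rescaling multiplies $p,q,\delta$ by a common factor.

The unit *pulse* of length $h$ is $\pi_h=h^{-1/2}\mathbf 1_{[0,h)}$, and we say that $\sqrt m\,\pi_h$ has *energy* $m$. Every matrix of norm at most one is a device with trivial state space. Hence pulses of equal length can be split or merged without loss of energy, and they can be attenuated.

For $0<\theta\le1/4$, the *delay line* $\mathcal L(J,\theta)$ has state space $\mathbb R^J$, on which $\mathbf S=I$, and is given by

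$$s'(i)=(1-\theta)s(i)+\theta s(i-1),\qquad s(0):=p/\sqrt\theta,\qquad q=\sqrt\theta\,s(J).$$

It satisfies (3.6) with equality for $\kappa=(1-\theta)/\theta\ge3$.

Let $\tau_i$ be the time of the $i$th success in Bernoulli trials with success probability $\theta$. Then $\mathbb E\tau_i=i/\theta$ and $\operatorname{Var}\tau_i\le i/\theta^2$. Induction gives three formulas:

- From the zero state, the output is $q_n=\mathbb E\,p_{n-\tau_J}$, where $p$ vanishes at negative times.
- From the zero state with constant input $\beta$, the state is $s_n(i)=\beta\theta^{-1/2}\mathbb P(\tau_i\le n)$.
- From the *full state of energy $m$*, namely $s_0(i)=\sqrt{m/J}$, and with zero input, the state is $s_n(i)=\sqrt{m/J}\,\mathbb P(\tau_i>n)$.

In the last case, if $L=J/\theta$ is an integer, then

$$\|q-\sqrt m\,\pi_L\|^2\le\frac mL\,\mathbb E|\tau_J-L|\le mJ^{-1/2}.\tag{3.7}$$

The first nonlinear device squares the length of a pulse.

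**Lemma 3.4.** *Take a $k$-configuration of weight $c>0$, and suppose that $e(x,y_k)\ge a+(4N+4)c$ with $a>0$. Put $\rho=a/(a+(8N+8)c)$. Then, for every $j\ge k+3$,*

$$\pi_{t_j}\xrightarrow{\ O(1/t_k)\ }\rho^4\,\pi_{t_{j+1}}.$$

*Proof.* Write $y=y_k$, $u_+=(x,y)$ and $u_-=(y,x)$. Define $\alpha,\beta>0$ by $2\alpha^2=e(x,y)+(4N+4)c$ and $\beta=\sqrt\rho\,\alpha$. Then

$$2\beta^2\le e(x,y)-(4N+4)c,\qquad\|u_\pm\|\le2t_k\alpha.$$

We claim that there is a $1$-passive map, the *rectifier*, with

$$\big((\mathbf S\oplus\mathbf S)u_\pm;\ \pm\alpha\big)\mapsto(u_\pm;\ \beta).$$

The sum and the difference of these two assignments are orthogonal in every term of (3.6). For them, (3.6) reads

$$2\beta^2\le e(x,y)-2D(x)-2D(y)-\|Ax+Ay\|^2,\qquad e(x,y)+\|Ax-Ay\|^2\le2\alpha^2.$$

Both inequalities follow from Lemma 2.3(a), so Lemma 3.3(i) proves the claim.

Let $R=t_{j-3}\ge t_k$, and let $h\ge R^8$ be a power of two. Let $\Delta$ be the input–output map of $\mathcal L(h/4,1/4)$. Start with $p\mapsto(p,p)/\sqrt2$, and apply in series

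$$(p',p'')\mapsto\frac1{\sqrt2}\big(p'+\Delta^{2^i}p'',\ p'-\Delta^{2^i}p''\big),\qquad0\le i<\log_2R.$$

The result is $(2R)^{-1/2}(P(\Delta)p,Q(\Delta)p)$, where $P,Q$ are the Rudin–Shapiro polynomials. By induction they have degree $R-1$ and all coefficients $\pm1$.

The random delay $\tau$ belonging to $\Delta^i$ has mean $ih$ and variance at most $4ih$. Thus

$$\|\Delta^i\pi_h-\pi_h(\cdot-ih)\|^2\le\frac2h\,\mathbb E|\tau-ih|\le4\sqrt{i/h}.$$

For $p=\pi_h$, each of the two outputs is therefore within $O(R^{3/4}h^{-1/4})$ of a sequence that consists of $R$ blocks of length $h$, each with a constant value $\pm(2Rh)^{-1/2}$, followed by zeros.

Feed each output into a rectifier rescaled so that $\alpha=(2Rh)^{-1/2}$. In Lemma 3.3(ii), use the trial state $u_\pm$ on blocks of sign $\pm$, and $0$ afterwards. Errors occur only at the boundaries of blocks, and their sum is $O(t_k\sqrt{R/h})$. The trial output is $\sqrt{\rho/2}\,\pi_{Rh}$. Merging the two outputs gives

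$$\pi_h\xrightarrow{\ O(1/t_k)\ }\sqrt\rho\,\pi_{Rh}.$$

Apply this eight times, starting from $h=t_j=R^8$. $\square$

The second device stores a pulse and releases it over many scales. Its loss does not depend on the number of scales.

**Lemma 3.5.** *Take a $k$-configuration of weight $c\le1$ and numbers $m_l\ge0$, $k+8\le l\le l_1$. Put $b_l=\sum_{i\ge l}m_i$ and $b=b_{k+8}$. Suppose that $b\le2$, and that $-2\langle Ax,y_l\rangle\ge b_l$ whenever $b_l>0$. Then*

$$\sqrt{b+(4N+2)c}\ \pi_{t_{k+3}}\xrightarrow{\ O(1/t_k)\ }\big(\sqrt{m_l}\,\pi_{t_{l-3}}\big)_l.$$

*Proof.* We may assume $b>0$. Put

$$t=t_k,\quad h=t^8,\quad J=\frac{t^8+t^6}4,\quad\alpha=\sqrt{\frac{b+(4N+2)c}h},\quad\beta=\sqrt{\frac b{4J}}.$$

Rescale the configuration by $\sqrt{2/h}$, keeping the notation, and let $X$ be its space. Then

$$\|x\|,\|y_l\|=O(t^{-3}),\qquad D(y_l)=O(1/t_l),\qquad\alpha^2\ge\beta^2+D(x)+2\|Ax\|^2,\tag{3.8}$$

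and $-\langle Ax,y_l\rangle\ge b_l/h$ whenever $b_l>0$.

*Step 1: the device.* Consider the assignments

$$(\lambda\mathbf Sx+y;\ \lambda\alpha,\eta)\mapsto(\lambda x+y;\ \lambda\beta+\eta),\tag{3.9}$$

where $\lambda,\eta\in\mathbb R$, $y\in X$ and $\langle Ax,y\rangle+\beta\eta=0$. For $\kappa=2$, the right side of (3.6) minus the left side equals

$$\lambda^2\big(\alpha^2-\beta^2-D(x)-2\|Ax\|^2\big)\ge0.$$

Hence (3.9) extends to a $2$-passive map with two scalar inputs.

Send its output into $\mathcal L(J,1/4)$, with state space $V=\mathbb R^J$, and use the output of that line as the input $\eta$. This is well defined, since the output of a line depends only on its state. We obtain a $2$-passive *fast map* on $X\oplus V$, with one input and no output. Let $\bar v=(2\beta,\dots,2\beta)\in V$, so that $\|\bar v\|^2=b$. By (3.9) with $\lambda=0$,

$$\text{with zero input, the fast map fixes }(u,f\bar v)\text{ whenever }-\langle Ax,u\rangle=f\beta^2.\tag{3.10}$$

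The *slow map* consists of the lines $\mathcal L(t^4,\theta_l)$, $\theta_l=t^4/t_{l-3}\le t^{-28}$, in parallel and with zero input. Let $Z$ be its state space. Let $\bar z\in Z$ be the state in which line $l$ is full with energy $m_l$, so that $\|\bar z\|^2=b$.

Place $V$ and $Z$ isometrically in one Euclidean space $Y$ so that $\bar v=\bar z$ and $V\cap\bar v^\perp$ is orthogonal to $Z\cap\bar z^\perp$. Extend each of the two maps to $X\oplus Y$ by the identity on the orthogonal complement of its state space. Let $\Lambda$ be the fast map followed by the slow map. Both are $2$-passive, and $\|s''-s\|^2\le2\|s''-s'\|^2+2\|s'-s\|^2$, so $\Lambda$ is $1$-passive.

We apply Lemma 3.3(ii) to the input $\alpha\mathbf 1_{[0,h)}$.

*Step 2: times $n<h$.* Use the trial state $(x,v_n)$, where $v_n(i)=2\beta\,\mathbb P(\tau_i\le n)$, and the trial output $0$. By (3.9), the fast map produces $(x,v_{n+1})$ up to an error at most $\eta_n=\beta\,\mathbb P(\tau_J\le n)$. Since $\mathbb E\tau_J=h+t^6$,

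$$\sum_{n<h}\eta_n=\beta\,\mathbb E(h-\tau_J)_+\le\beta t^{-6}\operatorname{Var}\tau_J=O(t^{-2}).$$

The slow map contributes $O(\max_l\sqrt{\theta_l})$ per step, and so $O(t^{-6})$ in all. If $B$ is the number of successes in $h$ trials with success probability $1/4$, then

$$\|v_h-\bar v\|^2\le4\beta^2\,\mathbb E(J-B)_+=O(t^{-2}).$$

We may therefore replace $v_h$ by $\bar v=\bar z$ at a cost of $O(1/t)$.

*Step 3: times $h+n$, $n\ge0$.* Let $z_n$ be the orbit of $\bar z$ under the slow map, except that line $l$ is set to zero for $n\ge t_{l-2}$. By Markov's inequality this costs at most $\sqrt{m_l}/t_{l-3}$ for line $l$, and $O(1/t)$ in all.

Let $l(n)$ be the least $l\ge k+8$ with $n<t_{l-2}$. The projection of $z_n$ onto $V$ is $f_n\bar v$, where $f_n=\langle z_n,\bar z\rangle/b$. The sequence $f_n$ is nonincreasing, and

$$0\le f_n\beta^2\le b_{l(n)}/h.$$

Hence we can choose $u_n$ on the segment $[0,y_{l(n)}]$ with $-\langle Ax,u_n\rangle=f_n\beta^2$. When $f_n=0$ we take $u_n=0$. Use the trial state $(u_n,z_n)$, and as trial output use the output of the slow lines at $z_n$.

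By (3.10), the only remaining errors are $\|Au_n\|$ and the changes of the $X$-coordinate, including its initial value $x$. By Lemma 2.3(a), (c) and (3.8),

$$\sum_n\|Au_n\|=O\Big(\sum_{l\ge k+8}t_{l-2}\,t_l^{-1/2}\Big)=O(1/t).$$

While $y_{l(n)}$ is unchanged, $u_n$ moves monotonically along a segment of length $O(t^{-3})$. There are $O(t^2)$ changes of $y_{l(n)}$, so the $X$-coordinate has total variation $O(1/t)$.

Finally, the trial output is within $O(1/t)$ of the required one. This follows from (3.7), because the truncation does not increase the error and $\|\pi_L(\cdot-h)-\pi_L\|^2\le2h/L$. $\square$

**Lemma 3.6.** *There is $M=M(N)\ge1$ with the following property. Take a $k$-configuration of weight $c\le1/M$ and numbers $m_l\ge0$, $k\le l\le l_1$, with tails $b_l=\sum_{i\ge l}m_i\le1$. Suppose that $e(x,y_l)\ge b_l+Mc$ whenever $b_l>0$. Then*

$$\sqrt{b_k+Mc}\ \pi_{t_{k+3}}\xrightarrow{\ O(1/t_k)\ }\big(\sqrt{m_l}\,\pi_{t_{l+4}}\big)_l.$$

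*Proof.* We may assume $b_k>0$, and then $c>0$. For $M\ge4N+5$, Lemma 3.4 applies with $a=b_k+c$. Its constant $\rho$ satisfies $\rho^{-64}b_l\le b_l+O(c)$. For $l\ge k+8$, Lemma 2.3(a), (b) and (3.5) give

$$-2\langle Ax,y_l\rangle\ge e(x,y_l)-O(c).$$

Neither implied constant depends on $M$. For large $M$ we can therefore split the input into pulses of energies $\rho^{-64}m_l$, $l<k+8$, and one more pulse that meets the requirements of Lemma 3.5 for the numbers $\rho^{-64}m_l$, $l\ge k+8$.

After that lemma is applied, pulse $l$ has energy $\rho^{-64}m_l$. Its length is $t_{k+3}$ if $l<k+8$, and $t_{l-3}$ otherwise. At most eight applications of Lemma 3.4 bring the length to $t_{l+4}$. Each multiplies the energy by $\rho^8$, and any excess is removed by attenuation. These last errors are $O(\sqrt{\rho^{-64}m_l}/t_k)$, and they add in squares. $\square$

**Lemma 3.7.** *Suppose that (B) fails, and let $\delta>0$. For all sufficiently large $l_0$ and every $l_1\ge l_0$,*

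$$\pi_{t_{l_0+3}}\xrightarrow{\ \delta\ }\pi_{t_{l_1+4}}.$$

*Proof.* Apply Lemma 3.2 with $(M+1)\varepsilon\le1/4$, and put

$$B_k(l)=\big(e(x_k,y_{kl})-Mc_k\big)_+,\qquad\varphi_l=\frac12+M\sum_{k>l}c_k.$$

Both are nonincreasing in $l$, and $\varphi_l\le3/4\le\sum_{k\le l}B_k(l)$.

Set $b_k(l_1+1)=0$. For $l=l_1,\dots,l_0$ in turn, choose numbers $b_k(l)$, $k\le l$, with

$$b_k(l+1)\le b_k(l)\le B_k(l),\qquad\sum_{k\le l}b_k(l)=\varphi_l.$$

This is possible because $\varphi_l$ lies between the sums of the lower and upper bounds.

For each $k$, take the device of Lemma 3.6 with $m_l=b_k(l)-b_k(l+1)$. For $l<l_1$, the devices with $k\le l$ produce pulses of length $t_{l+4}$ with total energy

$$\varphi_l-\varphi_{l+1}+b_{l+1}(l+1)=b_{l+1}(l+1)+Mc_{l+1}.$$

Once merged, these form exactly the input required by device $l+1$.

Connect the devices in the order of $k$, letting the other pulses pass unchanged. The total error is $O(\sum_{k\ge l_0}1/t_k)$. The first input has energy $1/2+O(\varepsilon)$, and the last merged output has energy $1/2$. After rescaling, the assertion holds with error $O(\varepsilon+1/t_{l_0})$. $\square$

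The main result now follows.

**Theorem 3.8.** *Let $C$ be a closed convex subset of a separable real Hilbert space $E$. Let $G_1,\dots,G_N:C\times C\to\mathbb R$ satisfy $(A_1)$–$(A_4)$, with $0\in\bigcap_j\mathrm{EP}(G_j)$. Fix $r_1,\dots,r_N>0$ and put $S=S^1_{r_1}\cdots S^N_{r_N}$. The following are equivalent.*

(i) *$S$ satisfies (B).*

(ii) *For every amplification $\mathbf S$ of $S$ and every odd averaged mapping $W$ on its space, each sequence $x_{n+1}=W\mathbf Sx_n$ converges in norm to a common fixed point of $W$ and $\mathbf S$.*

(iii) *For the amplification on $L^2((0,\infty);E)\oplus\ell^2$ and every linear firmly nonexpansive $W$, each sequence $x_{n+1}=W\mathbf Sx_n$ has a norm convergent subsequence.*

*Proof.* Lemma 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that (B) fails. By Lemma 3.7 there are powers of two $h_i\to\infty$, with $h_1\ge2^{10}$, and devices $(\mathbf S_i,\Lambda_i)$ on spaces $X_i$, with scalar input and output, such that

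$$\|\Phi_i\pi_{h_i}-\pi_{h_{i+1}}\|\le2^{-i-2},\qquad i\ge1.$$

Let device $0$ be the line $\mathcal L(h_1/4,1/4)$. Put $H=\bigoplus_{i\ge0}X_i$ and $\mathbf S=\bigoplus\mathbf S_i$. For $s=(s^{(i)})\in H$, define $Ws$ recursively by

$$p^{(0)}=0,\qquad\big((Ws)^{(i)};p^{(i+1)}\big)=\Lambda_i\big(s^{(i)};p^{(i)}\big).$$

Summing (3.6) gives $\|Ws\|^2+\|s-Ws\|^2\le\|s\|^2$. Thus $W$ is linear and firmly nonexpansive.

Let $x_0$ be the full state of energy $1$ in $X_0$, with all other components zero. Along the orbit $x_{n+1}=W\mathbf Sx_n$, let $p^{(i)}=(p^{(i)}_n)_n$ be the input of device $i$. By (3.7), $\|p^{(1)}-\pi_{h_1}\|\le1/4$. Since the $\Phi_i$ are nonexpansive,

$$\|p^{(i)}-\pi_{h_i}\|\le1/2,\qquad i\ge1.\tag{3.11}$$

For $1\le i<j$, sum (3.6) over the devices $i,\dots,j-1$ and over all times from $n$ on. Since no $\mathbf S_k$ increases norms,

$$\sum_{m\ge n}|p^{(j)}_m|^2\le\sum_{k\ge i}\|x_n^{(k)}\|^2+\sum_{m\ge n}|p^{(i)}_m|^2.$$

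As $j\to\infty$, the left side has lower limit at least $1/4$, by (3.11) and $h_j\to\infty$. Letting $n\to\infty$, we obtain

$$\liminf_{n\to\infty}\sum_{k\ge i}\|x_n^{(k)}\|^2\ge\frac14\qquad\text{for every }i.$$

Hence $\{x_n\}$ has no norm convergent subsequence.

The measure underlying $\mathbf S$ has countably many atoms. Replace them by disjoint intervals of $(0,\infty)$ with the same masses. This embeds $H$ as a closed subspace of $L^2((0,\infty);E)\oplus\ell^2$ that is invariant under the amplification. Extending $W$ by zero on the orthogonal complement shows that (iii) fails. $\square$

Let $K_k$ be the least number $\ge1$ such that $e_k(x,y)\le K_k(D(x)+D(y))$ on $E\times E$. It is finite by Lemma 2.3(d), and nondecreasing in $k$.

**Corollary 3.9.** *The equivalent conditions of Theorem 3.8 imply $\sum_k1/K_k=\infty$. The converse holds if $D(2x)\le LD(x)$ for some $L$ and all $x\in E$.*

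*Proof.* Under (B), (3.2) gives $\nu_l\le K/K_l$. So every tail of the series is at least $1/K$, and the series diverges.

Conversely, if the series diverges, then so does its part over the indices with $K_l\le l^2$. Choose a finitely supported probability vector on such indices $l\ge l_0$, with $\nu_l\le1/K_l$. For $l\in\{k,k+1\}$ we have $\nu_le_k(x,y)\le D(x)+D(y)$.

Let $l\ge k+2$ lie in the support, and put $\lambda=K_l\le l^2$. Doubling and Lemma 2.3(c) give $D(\lambda y)=O(l^d)D(y)$ for some $d=d(L)$. By Lemma 2.3(a), (b),

$$\begin{aligned}e(x,y)&\le\lambda^{-1}e(x,\lambda y)+D(x)+D(y)+2\|x\|\big(\|Ay\|+\|A(\lambda y)\|\big)\\&\le2D(x)+O(l^dt_k)D(y)+\Big(\frac{l^2}{t_l}+\frac1{2t_k}\Big)\big(\|x\|^2+\|y\|^2\big).\end{aligned}$$

Since $t_k\le t_l^{1/4}$, for large $l_0$ this gives $e_k(x,y)\le2D(x)+(t_l/t_k)D(y)$. Thus (3.1) holds with $K=4$. $\square$

**Corollary 3.10.** *The equivalent conditions of Theorem 3.8 imply $-\eta F\subset F$ for some $\eta>0$.*

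*Proof.* Let $y\in F$. Take $y_l=y$ and $l_0\ge k$ in (3.1), and let $k\to\infty$. This gives $e(x,y)\le KD(x)$. For $x=-y/K$, Lemma 2.3(b) gives

$$e(x,y)=D(x)+2K\langle Ax,x\rangle\ge(1+K)D(x).$$

Hence $D(x)=0$, that is, $x\in F$. $\square$

**Example 3.11.** Let $E=C=\mathbb R$, $N=1$, $\gamma\ge0$ and $\ell(a)=\log\log(1/a)$. For a small $\delta>0$, put $\phi(x)=x^3$ on $[0,\delta]$ and $\phi(x)=x^3\ell(|x|)^\gamma$ on $[-\delta,0)$. Extend $\phi$ continuously so that $\phi(x)/x$ is constant on each remaining half-line. Then $\phi$ is increasing, and $G(x,y)=\phi(x)(y-x)$ satisfies $(A_1)$–$(A_4)$.

Here $S=(I+r_1\phi)^{-1}$. Up to constant factors,

$$|Ax|\asymp|\phi(x)|,\qquad D(x)\asymp x\phi(x),\qquad e(x,y)\asymp(Ax-Ay)(x-y).$$

In particular, $D$ is doubling. We have $e(x,y)=O(D(x)+D(y))$ unless $x,y$ have opposite signs and both lie in $(-\delta,\delta)$. For $x=-a$ and $y=b$ with $0<a,b<\delta$,

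$$e(x,y)\asymp D(x)+D(y)+a^3\ell(a)^\gamma b.$$

If $a<1/t_k$, the last term is $o(1/t_k)(a^2+b^2)$. Otherwise $\ell(a)\le k$, and Young's inequality bounds that term by $k^{\gamma/4}(a^4\ell(a)^\gamma+b^4)$. Thus $K_k=O(k^{\gamma/4})$. The choice $a=t_k^{-1/4}$, $b=a\,\ell(a)^{\gamma/4}$ shows that $K_k\asymp k^{\gamma/4}$.

Consequently the Brézis–Browder inequality (1.4) fails for every $\gamma>0$. By Corollary 3.9, norm convergence nevertheless holds for all amplifications and all linear averaged couplings if and only if $\gamma\le4$.

## References

[1] J.-B. Baillon, *Quelques propriétés de convergence asymptotique pour les contractions impaires*, C. R. Acad. Sci. Paris Sér. A, **283**(1976), 587-590.

[2] J.-B. Baillon, R.E. Bruck, S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4**(1978), 1-9.

[3] H.H. Bauschke, T.T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

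[4] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123-145.

[5] J.M. Borwein, B. Sims, M.K. Tam, *Norm convergence of realistic projection and reflection methods*, Optimization, **64**(2015), 161-178.

[6] H. Brézis, F.E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc., **82**(1976), 959-961.

[7] R.E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., **18**(1975), 15-26.

[8] R. Chen, Q. Fan, H.K. Xu, *An explicit iterative method for finding a common solution of equilibrium and fixed point problems*, Fixed Point Theory, **11**(2010), No. 2, 225-236.

[9] V. Colao, G. López-Acedo, G. Marino, *An implicit method for finding common solutions of variational inequalities and systems of equilibrium problems and fixed points of infinite family of nonexpansive mappings*, Nonlinear Anal., **71**(2009), 2708-2715.

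[10] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[11] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[12] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403-419.

[13] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[14] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591-597.

[15] W. Rudin, *Some theorems on Fourier coefficients*, Proc. Amer. Math. Soc., **10**(1959), 855-859.

[16] S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl., **331**(2007), 506-515.

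[17] J.C. Willems, *Dissipative dynamical systems. Part I: General theory*, Arch. Rational Mech. Anal., **45**(1972), 321-351.

[18] R. Wittmann, *Mean ergodic theorems for nonlinear operators*, Proc. Amer. Math. Soc., **108**(1990), 781-788.

[19] G. Zames, P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6**(1968), 89-108.
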